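# Honest Inference on Any Number of Linear Restrictions in Sparse Regression, for Every Well-Conditioned Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $r$ general linear restrictions on an $s_0$-sparse coefficient vector when the errors are heteroskedastic and have four moments. Lim, Min, Tan and Wei (2026) obtain exact asymptotic size for fixed and diverging $r$. They require a sparse precision matrix, restrictions involving $m=o(\sqrt n)$ coefficients, and $ms_0^2\log^2(np)=o(n)$. We construct a test that needs no bound on $r$ or $m$ and no precision matrix. For every deterministic design satisfying a sparse eigenvalue condition and moment bounds, it has exact asymptotic size and detects violations of larger order than $(r\wedge n)^{1/4}/\sqrt n$. The factor $m$ in the sparsity condition is replaced by $\min\{r,\log(np)\}$. For sub-Gaussian random designs the factor disappears, which leaves the condition that is optimal for a single coefficient. In this larger range, we show that the earlier test can reject a true null with probability tending to one.

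## 1 Introduction

The data follow the regression
$$Y={\bf X}\beta^0+\epsilon,\tag{1.1}$$
with ${\bf X}\in\mathbb R^{n\times p}$ and $p$ possibly far above $n$. Given ${\bf X}$, the errors are independent and centered, with unknown variances $\sigma_i^2$. The vector $\beta^0$ has support $S_0$, and $s_0=|S_0|\vee1$. The hypothesis of interest is
$$H_0:R\beta^0=q\qquad\text{vs.}\qquad H_1:R\beta^0\ne q,\tag{1.2}$$
where $R\in\mathbb R^{r\times p}$ has rank $r$ and $m$ nonzero columns. We normalize $RR^\top=I_r$, which does not change the hypothesis. Any $1\le r\le m\le p$ is allowed. Throughout, $L=\log(np)$.

### 1.1 Contribution to the Literature

Our starting point is Lim, Min, Tan and Wei (2026), henceforth LMTW. They combine the desparsified LASSO (van de Geer et al., 2014; Zhang and Zhang, 2014) with a critical value adapted from Anatolyev and Sølvsten (2023). Their Theorem 4.2 gives exact asymptotic size for independent, marginally sub-Weibull rows. Its conditions include a bound on leverage and
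$$ms_0^2L^2=o(n),\qquad m^2s_0^*L=o(n),\qquad (s_0^*)^2L=o(n),\tag{1.3}$$
where $s_0^*$ is the row sparsity of the precision matrix. Their fixed-design theorem takes negligibility of the debiasing remainder as an assumption.

We improve on this in three ways.

1. **The restrictions are arbitrary.** The matrix $R$ may be dense and $r$ may exceed $n$. The factor $m$ in the first condition of (1.3) becomes $\min(r,L)$, and becomes one for sub-Gaussian designs. The other two conditions are dropped.
2. **The design may be deterministic.** We prove that a sparse eigenvalue condition alone guarantees good debiasing weights for every $R$ (Theorem 3.1). No precision matrix appears, leverage is controlled by construction, and random rows may be dependent.
3. **Power is guaranteed uniformly.** The test detects violations of larger order than $(r\wedge n)^{1/4}/\sqrt n$ in every direction.

The statistic has to change, because the LMTW test fails in this range (Proposition 4.1). Our eigenvalue condition is not implied by the assumptions of LMTW. However, with their weights in place of ours, our statistic has exact size in every model covered by their Theorem 4.2 (Corollary 4.1).

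Chi-square inference on groups of coefficients was studied by van de Geer and Stucky (2016) and by Mitra and Zhang (2016). The latter point out the extra factor $m$ in the sample size requirement and remove it under group sparsity. Guo et al. (2021) give a conservative group test. Yang, Guo and Zhu (2022) test a subvector of diverging dimension. They need either weak dependence between tested and nuisance covariates or an independent estimate of a sparse decorrelation matrix. Zhang, Yu and Li (2025) allow a general $R$ with $r\to\infty$, under homoskedastic sub-Gaussian errors. Cai, Cai and Guo (2021) and Xie and Huang (2026) treat one dense restriction, and Fujimori and Tsukuda (2026) treat a fixed number of restrictions. We know of no earlier result giving exact size and a power guarantee for all $R$ under primitive conditions on a fixed design.

**Table 1. Comparison with related tests**

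| Paper | Design | Restrictions | Errors |
|---|---|---|---|
| Mitra and Zhang | i.i.d. sub-Gaussian | Subvector; $r=o(n)$; group sparsity | Gaussian, homoskedastic |
| Yang, Guo and Zhu | i.i.d. sub-Gaussian | Subvector; $r\to\infty$ | Sub-Gaussian |
| Zhang, Yu and Li | i.i.d. sub-Gaussian | General; $r\to\infty$ | Sub-Gaussian, homoskedastic |
| LMTW | Independent sub-Weibull; sparse precision | General; (1.3) | Heteroskedastic, four moments |
| Theorem 4.2, $k\asymp n/L$ | Deterministic | Any $R$; $\min(r,L)s_0^2L^2=o(n)$ | Heteroskedastic, four moments |
| Theorem 4.3(B) | Independent sub-Gaussian | Any $R$; $s_0^2L^2=o(n)$ | Heteroskedastic, four moments |

*Note: Theorem 4.2 also limits the largest entry of ${\bf X}$; see Remark 4.1.*

Several ingredients are borrowed. Choosing weights by a convex program goes back to Zhang and Zhang (2014) and Javanmard and Montanari (2014). Keeping their variance from degenerating follows the idea of Cai, Cai and Guo (2021). Our auxiliary statistic is a power enhancement in the sense of Fan, Liao and Yao (2015). Bootstrap calibration that is valid in every dimension appears in Lim, Wang and Zhang (2024). Zhu and Bradic (2017) also optimize over $\ell_1$ perturbations of an initial estimator, with a different statistic and purpose.

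### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. For a matrix $M$, $M_j$ is its $j$th column, $\|M\|_{2,1}$ is the sum of the Euclidean norms of its rows, and $\operatorname{off}(M)$ is $M$ with its diagonal set to zero. The rows of ${\bf X}$ are $\widetilde X_i^\top$, and $\xi=\max_{i,j}|X_{ij}|$. The constants $\underline c$, $\overline c$, $C$ and those implied by $\lesssim$ do not depend on $n$, and $n\ge3$. We abbreviate "with probability approaching one" to w.p.a.1.

### 1.3 Structure of the paper

Section 2 defines the statistic and its critical value. Section 3 constructs the weights. Section 4 states the results on size and power, and Section 5 concludes. Proofs are in the appendices.

## 2 Test Statistic: Motivation and Construction

### 2.1 The General Idea

Let $U\in\mathbb R^{r\times n}$ be a weight matrix that does not depend on $Y$. Put
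$$B=U{\bf X}-\sqrt nR,\qquad \bar B=\max_j\|B_j\|,\qquad \delta=\sqrt n(R\beta^0-q),\qquad Z=\delta+U\epsilon.$$
Debiasing a trial value $\beta$ gives
$$b(\beta):=\sqrt n(R\beta-q)+U(Y-{\bf X}\beta)=Z-B(\beta-\beta^0).\tag{2.1}$$
The desparsified LASSO corresponds to $U=R\widehat\Theta{\bf X}^\top/\sqrt n$, where $\widehat\Theta$ is the nodewise estimate of the precision matrix.

Under the null, $\|Z\|^2$ fluctuates on the scale $\sqrt r$. Evaluating $\|b\|^2$ at an estimator with error $h$ adds two terms, $-2Z^\top Bh$ and $\|Bh\|^2$. The second can grow in proportion to $r$, so it is the obstacle to many restrictions. Since $B$ is known, we can remove that term by minimizing $\|b(\beta)\|^2$ over $\beta$ near the initial estimator. The price is no larger than the bound on the cross term.

### 2.2 The Test Statistic

Let $\lambda=C_0\sqrt{L/n}$ and
$$\widehat\beta\in\arg\min_\beta\ n^{-1}\|Y-{\bf X}\beta\|^2+2\lambda\|\beta\|_1,\qquad \widehat\epsilon=Y-{\bf X}\widehat\beta.$$
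With the convention $0/0=0$, define
$$w_j=\Big\{1+\bar B^{-2}\sum_i(U_i^\top B_j)^2\widehat\epsilon_i^{\,2}\Big\}^{1/2},\qquad \widetilde\beta_j=\widehat\beta_j\mathbb 1\{|\widehat\beta_j|>\lambda w_j\},\qquad \tau=C_1\bar B\sqrt L.$$
Write $P=U^\top U$. Our statistic is
$$\widehat Q(q)=\min_\beta\Big\{\|b(\beta)\|^2+2\tau\sum_jw_j|\beta_j-\widetilde\beta_j|\Big\}-\sum_iP_{ii}\widehat\epsilon_i^{\,2}.\tag{2.2}$$
The minimization is a second LASSO, with design matrix $B$. The loadings $w_j$ and the thresholding are what allow errors with only four moments.

### 2.3 Construction of Critical Value

Let $g_1,\dots,g_n$ be standard normal, independent of each other and of the data. The critical value $\mathcal C_\alpha$ is the conditional $(1-\alpha)$-quantile of
$$\sum_{i\ne j}P_{ij}\widehat\epsilon_i\widehat\epsilon_jg_ig_j.\tag{2.3}$$

Set $A=\operatorname{off}(P)$, $\omega=\|A\|_F$ and $p_n=\max_iP_{ii}$. We call $U$ *regular of order* $d\in[1,n]$ if
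$$\|U\|\lesssim1,\qquad \operatorname{tr}P\lesssim d,\qquad p_n\lesssim(d+\log n)/n,\qquad \omega^2\gtrsim d.\tag{2.4}$$
In that case $\omega\asymp\sqrt d$, because $\omega^2\le\|U\|^2\operatorname{tr}P$.

## 3 Debiasing Weights for an Arbitrary Design

The results of this section concern ${\bf X}$ alone.

**Assumption 1.**

1. $\max_jn^{-1}\sum_iX_{ij}^4\le\overline c$ and $\xi^4=o(n)$.
2. For a constant $\kappa_0$ and an integer $k=k_n\in[1,n]$, every $v$ with at most $k$ nonzero entries satisfies $\|v\|\le\kappa_0\|{\bf X}v\|_1/n$.

**Remark 3.1.** Part 2 is the usual lower bound on sparse eigenvalues, with $\|{\bf X}v\|_1/n$ in place of $\|{\bf X}v\|/\sqrt n$. By Hölder's inequality, the two versions are equivalent when sparse combinations of the columns have bounded empirical kurtosis. The typical order is $k\asymp n/L$.

**Theorem 3.1.** *Let Assumption 1 hold and put $\mu=\kappa_0\overline c^{1/4}/\sqrt k$. Then*
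$$\|v\|\le\kappa_0\|{\bf X}v\|_1/n+\mu\|v\|_1\qquad\text{for all }v\in\mathbb R^p.\tag{3.1}$$
*Moreover, for every $r$ and every $R\in\mathbb R^{r\times p}$ with $\|R\|\le1$, there is $U\in\mathbb R^{r\times n}$ with*
$$\|U\|\le\kappa_0,\qquad \max_i\|U_i\|\le\kappa_0\sqrt{r/n},\qquad \bar B\le\mu\sqrt{nr}.$$

Inequality (3.1) is a known type of transfer principle (Oliveira, 2016; Lecué and Mendelson, 2017). The second claim is the main point, since it controls the spectral norm, leverage and bias simultaneously. Its proof is a duality argument in the spirit of Maurey's extension theorem.

Fix a constant $\kappa\ge\kappa_0$ and put $d=r\wedge n$. We compute the weights in two steps.

*Step 1.* Let $U^0$ minimize $\bar B$ subject to $\|U\|\le\kappa$ and $\max_i\|U_i\|^2\le\kappa^2(d+\log n)/n$. This is a convex program, and it is always feasible.

*Step 2.* If $\|\operatorname{off}(U^{0\top}U^0)\|_F\ge\sqrt d/6$, take $U=U^0$. Otherwise append $d'=\lceil d/4\rceil$ zero rows to $R$ and $q$, and append the rows of $\Xi/\sqrt n$ to $U^0$. Here $\Xi\in\{\pm1\}^{d'\times n}$ is any matrix, chosen without reference to $Y$, with
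$$\|\Xi\|\le6\sqrt n,\qquad \|\Xi X_j\|\le4\sqrt{d+L}\,\|X_j\|\quad\text{for all }j.\tag{3.2}$$

**Proposition 3.1.** *A uniformly random sign matrix satisfies (3.2) with probability at least $1/2$. Under Assumption 1, the resulting $U$ is regular of order $d=r\wedge n$, and $\bar B^2\lesssim nd/k+L$.*

**Remark 3.2.** Step 2 deliberately adds noise. It acts only when Step 1 returns weights that are too small to dominate the remainder. This can happen when $r$ is large or $R$ is very diffuse, so that $R\widehat\beta$ is already accurate on the scale of the test.

## 4 Asymptotic Theory

All limits are uniform over classes of data generating processes on which the stated conditions hold with common constants and common $o(\cdot)$ sequences. The tuning constants $C_0$ and $C_1$ are taken sufficiently large, depending only on $\overline c$, $\kappa$ and the bound on $\|U\|$.

### 4.1 Fixed Design

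**Assumption 2.**

1. The errors are independent and centered, with $\sigma_i^2\ge\underline c>0$ and $\mathbb E\epsilon_i^4\le\overline c$.
2. $s_0^2L^2=o(n)$ and $\min(\xi^2s_0,d)\,s_0L=o(n)$.

**Remark 4.1.** The second condition in part 2 follows from the first if $\xi^2\lesssim L$ or if $d\le\sqrt n$.

We begin with general weights. The restricted eigenvalue (RE) condition means that $\|{\bf X}v\|^2/n\gtrsim\|v\|^2$ whenever $\|v_{S^c}\|_1\le3\|v_S\|_1$ for some $|S|\le s_0$. The normalization of $R$ is not used in the next result.

**Theorem 4.1.** *Let Assumptions 1.1 and 2 and the RE condition hold. Let $U$ be regular of order $d$, with*
$$\bar B^2\min(1,L/d)\,s_0^2L=o(n).\tag{4.1}$$
*Then $\mathbb P(\widehat Q(q)>\mathcal C_\alpha)\to\alpha$ under $H_0$.*

The minimization in (2.2) can absorb a signal $\delta$ that is aligned with a column of $B$. We therefore test those $p$ directions separately. For each $j$, let $u_j\in\mathbb R^n$ solve the linear program
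$$\min_u\|{\bf X}^\top u-\sqrt nR^\top B_j\|_\infty\quad\text{subject to}\quad\|u\|_\infty\le\kappa\bar B/\sqrt n.$$
Then $\widehat\pi_j=\sqrt nB_j^\top(R\widehat\beta-q)+u_j^\top\widehat\epsilon$ estimates $B_j^\top\delta$. The complete test is
$$\varphi=\mathbb 1\big\{\widehat Q(q)>\mathcal C_\alpha\ \text{ or }\ \|\widehat\pi\|_\infty>\tau/4\big\}.\tag{4.2}$$

As a benchmark, consider the infeasible test that has no remainder and knows the variances. It rejects at level $\alpha$ when
$$Q^\circ:=\|Z\|^2-\sum_iP_{ii}\epsilon_i^2=\epsilon^\top A\epsilon+2\delta^\top U\epsilon+\|\delta\|^2$$
exceeds $c_\alpha$, the $(1-\alpha)$-quantile of $\sum_{i\ne j}P_{ij}\sigma_i\sigma_jg_ig_j$.

**Theorem 4.2 (main result).** *Let Assumptions 1 and 2 hold with $d=r\wedge n$, and use the weights of Section 3. Suppose that*
$$\min(r,L)\,s_0^2L=o(k).\tag{4.3}$$
*Then, uniformly in $R$ and $q$:*

*(a) under $H_0$, $\mathbb P(\varphi=1)\to\alpha$;*

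*(b) if $n\|R\beta^0-q\|^2/\sqrt{r\wedge n}\to\infty$, then $\mathbb P(\varphi=1)\to1$;*

*(c) for each fixed $\alpha'\in(0,\alpha)$, $\mathbb P(Q^\circ>c_{\alpha'},\ \varphi=0)\to0$, whatever the value of $\delta$.*

**Remark 4.2.** Part (c) says that the remainder costs no power asymptotically. Inverting the test gives an honest confidence region for $R\beta^0$. The region is convex, since $\widehat Q$ is convex in $q$, $\widehat\pi$ is affine in $q$, and the thresholds do not depend on $q$.

### 4.2 Random Design

We say that the *small-ball condition* holds if there is a constant $c_0\in(0,1]$ such that, for every unit vector $v$, almost surely,
$$\frac1n\sum_i\mathbb P\big(|\widetilde X_i^\top v|\ge c_0\mid\widetilde X_1,\dots,\widetilde X_{i-1}\big)\ge c_0.\tag{4.4}$$
Write $\Sigma=n^{-1}\sum_i\mathbb E\widetilde X_i\widetilde X_i^\top$. For independent rows, the Paley–Zygmund inequality gives (4.4) whenever $\lambda_{\min}(\Sigma)\ge\underline c$ and $n^{-1}\sum_i\mathbb E(\widetilde X_i^\top v)^4\lesssim(v^\top\Sigma v)^2$ for all $v$. The condition also holds for autoregressions whose Gaussian innovations have covariance bounded below. Recall that $\|W\|_{\psi_\nu}=\inf\{t>0:\mathbb E\exp(|W/t|^\nu)\le2\}$.

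**Theorem 4.3.** *Let Assumption 2.1 hold conditionally on ${\bf X}$, and let $\kappa$ be a sufficiently large constant. Conclusions (a)–(c) of Theorem 4.2 hold in each of the following cases.*

*(A) Condition (4.4) holds and $\max_{i,j}\|X_{ij}\|_{\psi_\nu}\le\overline c$ for some $\nu\in(0,2]$. Either the rows are independent, or $\max_jn^{-1}\sum_iX_{ij}^4\le\overline c$ w.p.a.1. In addition,*
$$\min(r,L)s_0^2L^2=o(n),\qquad L^{4/\nu}=o(n),\qquad \min(s_0L^{2/\nu},r)\,s_0L=o(n).$$

*(B) The rows are independent, and $\|\widetilde X_i^\top v\|_{\psi_2}^2\le\overline c\,v^\top\Sigma v$ for all $i$ and $v$. In addition, $\lambda_{\min}(\Sigma)\ge\underline c$, $\max_j\Sigma_{jj}\le\overline c$, and*
$$s_0^2L^2=o(n).$$

**Remark 4.3.** In (A), the last rate condition follows from the first if $\nu\ge1$ or $r\le\sqrt n$.

**Remark 4.4.** The order of the condition in (B) is optimal. For Gaussian designs with unknown covariance and $s_0\lesssim p^\gamma$, $\gamma<1/2$, inference on one coefficient cannot be more precise than $n^{-1/2}+s_0\log p/n$ (Cai and Guo, 2017; for tests, Xie and Huang, 2026, Theorem 1). When $R$ selects $r\le s_0^2$ coordinates, the radius $r^{1/4}/\sqrt n$ in (b) is minimax even without nuisance parameters (Carpentier et al., 2019). We do not claim that it is minimax for other $R$.

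### 4.3 Comparison with the LMTW Test

Let $\widehat\Sigma={\bf X}^\top{\bf X}/n$. LMTW weight their quadratic form by $M_\theta=(R\widehat\Theta\widehat\Sigma\widehat\Theta^\top R^\top+\theta I_r)^{-1}$, where $\theta$ is one of the eigenvalues of $R\widehat\Theta\widehat\Sigma\widehat\Theta^\top R^\top$.

**Corollary 4.1.** *Assume the hypotheses of Theorem 4.2 of LMTW. Replace $(R,q)$ by $(M_\theta^{1/2}R,M_\theta^{1/2}q)$ in (2.1), and take $U=M_\theta^{1/2}R\widehat\Theta{\bf X}^\top/\sqrt n$ with the original $R$. Then $\mathbb P(\widehat Q(q)>\mathcal C_\alpha)\to\alpha$ under $H_0$.*

In the other direction, their test does not extend to our range.

**Proposition 4.1.** *Let $0<a_1\le a_2<1/2$ with $a_1+4a_2>2$. Put $p=2n$, $r=m=\lceil n^{a_1}\rceil$ and $s_0=\lceil n^{a_2}\rceil$. There is a model with i.i.d. $\mathcal N(0,\Sigma)$ rows, $\|\Sigma-I_p\|\to0$, $s_0^*\le r+s_0$ and standard normal errors, in which $H_0$ is true and the LMTW test rejects w.p.a.1. Here their test uses ordinary LASSO penalties of at least $C\sqrt{L/n}$, for a sufficiently large constant $C$.*

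Theorem 4.3(B) covers all of these models. For $(a_1,a_2)=(0.2,0.48)$, only the first condition in (1.3) fails.

## 5 Conclusion

Under sub-Gaussian designs, any number of linear restrictions can be tested with the sparsity needed for one coefficient. For a well-conditioned fixed design, the additional cost in sample size is at most a logarithmic factor.

We do not know whether the factor $\min(r,L)$ in (4.3) is necessary. Our power comparison holds the weights fixed, so it does not establish efficient constants. We have not studied data-driven tuning or finite-sample performance.

## Appendix A. Auxiliary Lemmas for LASSO Estimation

Appendices A and B use the assumptions of Theorem 4.1, without imposing $H_0$. We work along an arbitrary sequence of data generating processes, which gives uniformity. Write $h=\widehat\beta-\beta^0$ and $f={\bf X}h$, so that $\widehat\epsilon=\epsilon-f$.

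The first lemma is a version of an inequality of de la Peña, Klass and Lai (2004).

**Lemma A.1.** *For nonrandom $z\in\mathbb R^n$ and $x>0$,*
$$\mathbb P\Big((z^\top\epsilon)^2>4x\sum_iz_i^2(\epsilon_i^2+2\sigma_i^2)\Big)\le2e^{-x}.$$

**Proof.** Assume $z\neq0$. Let $S=z^\top\epsilon$, $v=\sum_iz_i^2\sigma_i^2$ and $D=\sum_iz_i^2\epsilon_i^2+2v$. The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$. By independence, it gives $\mathbb E\exp\{tS-t^2(D-v)/2\}\le1$ for all $t$.

Integrating over $t\sim\mathcal N(0,1/v)$ gives $\mathbb E[(v/D)^{1/2}e^{S^2/(2D)}]\le1$. By Cauchy–Schwarz,
$$\mathbb Ee^{S^2/(4D)}\le\big(\mathbb E\sqrt{D/v}\big)^{1/2}\le3^{1/4}.$$
Markov's inequality completes the proof. ∎

With $x=L$, the bound holds simultaneously for any $p$ given vectors with probability at least $1-2/n$.

**Lemma A.2.** *W.p.a.1,*
$$\|h\|_1\lesssim s_0\lambda,\qquad \|h\|^2\lesssim s_0\lambda^2,\qquad \|f\|^2\lesssim s_0L,\qquad \|f\|_\infty^2\lesssim\xi^2s_0^2L/n.$$
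*Moreover, $\sum_iP_{ii}(\widehat\epsilon_i^{\,2}-\epsilon_i^2)=o_{\mathbb P}(\sqrt d)$.*

**Proof.** Let $\gamma=\xi^2/\sqrt n\to0$ and $I=\{i:\epsilon_i^4\le\gamma n\}$. The variable $n^{-1}\sum_{i\in I}\epsilon_i^4$ has mean at most $\overline c$ and variance at most $\gamma\overline c$, so it is at most $2\overline c$ w.p.a.1. Also,
$$\mathbb E\,\xi^2\sum_{i\notin I}\epsilon_i^2\le\frac{\xi^2n\overline c}{\sqrt{\gamma n}}=n\overline c\sqrt\gamma=o(n).$$
Applying Cauchy–Schwarz on $I$, we get $\max_j\sum_iX_{ij}^2\epsilon_i^2\le2\overline cn$ w.p.a.1. Since $\sum_iX_{ij}^2\sigma_i^2\le\overline cn$, Lemma A.1 gives, w.p.a.1,
$$\|{\bf X}^\top\epsilon\|_\infty\le4\sqrt{\overline cnL},\qquad \max_j\Big|\sum_iP_{ii}X_{ij}\epsilon_i\Big|\le4p_n\sqrt{\overline cnL}.$$

Take $C_0\ge8\sqrt{\overline c}$. The basic inequality for the LASSO (Bickel, Ritov and Tsybakov, 2009) then reads
$$\|f\|^2/n+\lambda\|h_{S_0^c}\|_1\le3\lambda\|h_{S_0}\|_1\le3\lambda\sqrt{s_0}\|h\|.$$
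The RE condition and the bound $\|f\|_\infty\le\xi\|h\|_1$ give the four rates. Finally, w.p.a.1,
$$\Big|\sum_iP_{ii}(\widehat\epsilon_i^{\,2}-\epsilon_i^2)\Big|\le p_n\|f\|^2+8p_n\sqrt{\overline cnL}\,\|h\|_1\lesssim p_ns_0L.$$
By (2.4) and $d\le n$, we have $p_ns_0L/\sqrt d\lesssim s_0L/\sqrt n\to0$. ∎

**Lemma A.3.** *W.p.a.1, $|B_j^\top U\epsilon|\le\tau w_j/2$ for all $j$. Moreover,*
$$\rho:=\sum_jw_j|\widetilde\beta_j-\beta_j^0|=O_{\mathbb P}(s_0\lambda).$$

**Proof.** Put $z_j=U^\top B_j/\bar B$. Then $\|z_j\|\le\|U\|$, $\|z_j\|_\infty^2\le p_n$ and $w_j^2=1+\sum_iz_{ji}^2\widehat\epsilon_i^{\,2}$. By Lemma A.2 and Assumption 2.2,
$$\max_j\sum_iz_{ji}^2f_i^2\le\min\{\|U\|^2\|f\|_\infty^2,\ p_n\|f\|^2\}=o_{\mathbb P}(1).\tag{A.1}$$
Hence, w.p.a.1, $\sum_iz_{ji}^2\epsilon_i^2\le2w_j^2$ for all $j$. Lemma A.1 now gives
$$(z_j^\top\epsilon)^2\le8(1+\sqrt{\overline c}\,\|U\|^2)Lw_j^2\quad\text{for all }j.$$
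This is the first claim when $C_1$ is large.

For $j\notin S_0$, the threshold ensures that $w_j|\widetilde\beta_j|\le h_j^2/\lambda$. For $j\in S_0$,
$$w_j|\widetilde\beta_j-\beta^0_j|\le w_j|h_j|+\lambda w_j^2\le h_j^2/\lambda+2\lambda w_j^2.$$
Thus $\rho\le\|h\|^2/\lambda+2\lambda\sum_{j\in S_0}w_j^2$. Because $S_0$ is nonrandom, $\mathbb E\sum_{j\in S_0}\sum_iz_{ji}^2\epsilon_i^2\lesssim s_0$. Together with (A.1), this gives $\sum_{j\in S_0}w_j^2=O_{\mathbb P}(s_0)$. ∎

## Appendix B. Consistency of the Critical Value

**Lemma B.1.** *Fix $0<\alpha'<\alpha<\alpha''<1$. For every fixed $a\in(0,1)$, we have $|c_a|\lesssim\omega$ and $\mathbb P(\epsilon^\top A\epsilon>c_a)\to a$. There is also $\eta>0$ such that, w.p.a.1,*
$$c_{\alpha''}+\eta\omega\le\mathcal C_\alpha\le c_{\alpha'}-\eta\omega.$$

**Proof.** Let $\bar A=A/\omega$, $\mathcal Q(x)=x^\top\bar Ax$ and $\ell_i=\sum_j\bar A_{ij}^2$. Then $\sum_i\ell_i=1$. Since $\sum_jP_{ij}^2\le\|U\|^2P_{ii}$, (2.4) gives $\ell:=\max_i\ell_i\lesssim L/n$.

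Let $\Gamma=\mathcal Q(\sigma\circ g)$, where $\circ$ is the entrywise product. It has mean zero, and its variance is bounded above and away from zero. In particular $|c_a|\lesssim\omega$. Theorem 8 of Carbery and Wright (2001) states that a polynomial $W$ of degree two in Gaussian variables satisfies $\mathbb P(|W|\le x)\le C(x/\sqrt{\mathbb EW^2})^{1/2}$. Therefore
$$\sup_t\mathbb P(|\Gamma-t|\le x)\lesssim\sqrt x.\tag{B.1}$$

*Step 1: replacement.* We use Lindeberg's method, as in Mossel, O'Donnell and Oleszkiewicz (2010). Let $\zeta_i=(\zeta_{i1},\zeta_{i2})$, $i\le n$, be independent and centered, with bounded fourth moments. Let $\zeta_i'$ be another such sequence with the same covariance matrices. Let $F$ be bounded, with three bounded derivatives.

Replace $\zeta_i$ by $\zeta_i'$ one index at a time in $F(\mathcal Q(\zeta_{\cdot1}),\mathcal Q(\zeta_{\cdot2}))$. Since $\bar A$ has zero diagonal, the $t$th argument is affine in $\zeta_{it}$. Its slope $2\sum_j\bar A_{ij}\zeta_{jt}$ is independent of $\zeta_i$ and has fourth moment $O(\ell_i^2)$. The Taylor terms up to order two therefore agree in expectation. The total change in $\mathbb EF$ is $O(\sum_i\ell_i^{3/2})=O(\sqrt\ell)=o(1)$.

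*Step 2: true errors.* Let $\phi$ be bounded, with three bounded derivatives. Step 1 gives $\mathbb E\phi(\mathcal Q(\epsilon))-\mathbb E\phi(\Gamma)\to0$.

Next, following Hoeffding (1952), let $g'$ be an independent copy of $g$. Compare $\zeta_i=\epsilon_i(g_i,g_i')$ with $\zeta_i'=\sigma_i(g_i,g_i')$, using $F(x,y)=\phi(x)$ and then $F(x,y)=\phi(x)\phi(y)$. This shows that $\mathbb E_g\phi(\mathcal Q(\epsilon\circ g))$ has mean $\mathbb E\phi(\Gamma)+o(1)$ and variance $o(1)$.

*Step 3: residuals.* Put $N=\sum_i\ell_if_i^4$. By Lemma A.2, w.p.a.1,
$$N\le\ell\|f\|^2\|f\|_\infty^2\lesssim(s_0L/\sqrt n)^3\,\xi^2/\sqrt n\to0.$$
By Cauchy–Schwarz,
$$\mathbb E_g\{\mathcal Q(\widehat\epsilon\circ g)-\mathcal Q(\epsilon\circ g)\}^2=2\sum_{i,j}\bar A_{ij}^2(\widehat\epsilon_i\widehat\epsilon_j-\epsilon_i\epsilon_j)^2\lesssim N+\Big(N\sum_j\ell_j\epsilon_j^4\Big)^{1/2}=o_{\mathbb P}(1).$$
Hence $\mathbb E_g\phi(\mathcal Q(\widehat\epsilon\circ g))-\mathbb E\phi(\Gamma)=o_{\mathbb P}(1)$.

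*Step 4: quantiles.* The laws of $\Gamma$ are tight, and their distribution functions are equicontinuous by (B.1). Approximate the indicators of half-lines by smooth functions on a finite grid of endpoints. It follows that the law of $\mathcal Q(\epsilon)$ approaches that of $\Gamma$ in Kolmogorov distance. So does the conditional law of $\mathcal Q(\widehat\epsilon\circ g)$, in probability.

For small $\eta$, (B.1) shows that $\mathbb P(\Gamma\le c_{\alpha'}/\omega-\eta)$ exceeds $1-\alpha$ by a fixed margin. Likewise, $\mathbb P(\Gamma\le c_{\alpha''}/\omega+\eta)$ falls short of $1-\alpha$ by a fixed margin. The bounds on $\mathcal C_\alpha$ follow. ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 3.1

For (3.1) we use Maurey's empirical method. Given $v\ne0$, let $\widetilde v$ be the average of $k$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then $\widetilde v$ is $k$-sparse, $\mathbb E\widetilde v=v$, and $\mathbb E\|{\bf X}(\widetilde v-v)\|^2\le n\sqrt{\overline c}\,\|v\|_1^2/k$. Hence
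$$\|v\|\le\mathbb E\|\widetilde v\|\le\frac{\kappa_0}n\mathbb E\|{\bf X}\widetilde v\|_1\le\frac{\kappa_0}n\|{\bf X}v\|_1+\frac{\kappa_0}{\sqrt n}\mathbb E\|{\bf X}(\widetilde v-v)\|,$$
and the last term is at most $\mu\|v\|_1$.

Now let $\mathcal U$ be the intersection of the convex bodies $\{\|U\|\le\kappa_0\}$ and $\{\max_i\|U_i\|\le\kappa_0\sqrt{r/n}\}$. By the minimax theorem,
$$\min_{U\in\mathcal U}\bar B=\max_{H\in\mathbb R^{p\times r},\ \|H\|_{2,1}\le1}\Big\{\sqrt n\operatorname{tr}(RH)-\max_{U\in\mathcal U}\operatorname{tr}(U{\bf X}H)\Big\}.\tag{C.1}$$
Fix $H$. Both bodies contain the origin in their interior. The support function of their intersection is therefore the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). So there is a decomposition ${\bf X}H=W+W'$ with
$$\max_{U\in\mathcal U}\operatorname{tr}(U{\bf X}H)=\kappa_0\|W\|_*+\kappa_0\sqrt{r/n}\,\|W'\|_{2,1}.\tag{C.2}$$

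Choose an orthonormal eigenbasis $a_1,\dots,a_r$ of $W^\top W$, so that $\sum_l\|Wa_l\|=\|W\|_*$. For any matrix $M$ with $r$ columns, Cauchy–Schwarz in each row gives $\sum_l\|Ma_l\|_1\le\sqrt r\|M\|_{2,1}$. Applying (3.1) to each $Ha_l$, we obtain
$$\begin{aligned}\sqrt n\operatorname{tr}(RH)&=\sqrt n\sum_la_l^\top RHa_l\le\sqrt n\sum_l\|Ha_l\|\\&\le\kappa_0\sum_l\|Wa_l\|+\frac{\kappa_0}{\sqrt n}\sum_l\|W'a_l\|_1+\mu\sqrt n\sum_l\|Ha_l\|_1\\&\le\kappa_0\|W\|_*+\kappa_0\sqrt{r/n}\,\|W'\|_{2,1}+\mu\sqrt{nr}.\end{aligned}$$
By (C.2), the right side of (C.1) is at most $\mu\sqrt{nr}$. ∎

### C.2 Proof of Proposition 3.1

For unit vectors $a,x$ and uniform signs, Hoeffding's inequality gives $\mathbb P(a^\top\Xi x>t)\le e^{-t^2/2}$. Note that $d'\le n/2$.

For the first bound in (3.2), use $1/4$-nets of both spheres and $t=3\sqrt n$. It fails with probability at most $9^{3n/2}e^{-9n/2}$. For the second, use a $1/2$-net for $a$ and $t=2\sqrt{d+L}$. It fails with probability at most $p5^{d'}e^{-2d-2L}$. These probabilities sum to less than $1/2$.

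If $r\le n$, the matrix of Theorem 3.1 is feasible in Step 1. If $r>n$, the zero matrix is feasible and has $\bar B^2\le n\le nd/k$. In both cases $U^0$ has $\bar B^2\lesssim nd/k$. It also has rank at most $d$, so $\|U^0\|_F^2\le\kappa^2d$.

Step 2 adds at most $36$ to $\|U\|^2$, exactly $d'/n$ to each $P_{ii}$, and $O(d+L)$ to $\bar B^2$. The matrix $\Xi^\top\Xi/n$ has trace $d'$, rank at most $d'$ and diagonal entries $d'/n$. Therefore
$$\|\operatorname{off}(\Xi^\top\Xi/n)\|_F^2\ge d'-d'^2/n\ge d/8.$$
When rows are appended, the triangle inequality gives $\omega\ge(8^{-1/2}-1/6)\sqrt d\ge\sqrt d/6$. ∎

### C.3 Proof of Theorem 4.1

We first derive an expansion that is valid for any $\delta$. Let $\mathcal M$ be the minimum in (2.2) and let $\widetilde h=\widetilde\beta-\beta^0$. Since $w_j\ge1$, we have $\|B\widetilde h\|\le\bar B\rho$. Define
$$\mathcal E=\{|B_j^\top Z|\le\tau w_j\text{ for all }j\}.$$
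On $\mathcal E$, (2.1) gives, for every $\beta$,
$$\|b(\beta)\|^2\ge\|Z\|^2-2Z^\top B(\beta-\beta^0)\ge\|Z\|^2-2\tau\sum_jw_j|\beta_j-\widetilde\beta_j|-2Z^\top B\widetilde h.$$
Hence $\mathcal M\ge\|Z\|^2-2\rho\min(\tau,\bar B\|Z\|)$.

Trying $\beta=\beta^0$ gives $\mathcal M\le\|Z\|^2+2\tau\rho$. Trying $\beta=\widetilde\beta$ gives $\mathcal M\le(\|Z\|+\bar B\rho)^2$. Thus, on $\mathcal E$,
$$\big|\mathcal M-\|Z\|^2\big|\le\min\big\{2\tau\rho,\ 2\bar B\rho\|Z\|+(\bar B\rho)^2\big\}.\tag{C.3}$$

Lemma A.3 and (4.1) give $\tau\rho=o_{\mathbb P}(\sqrt d)$ when $d\ge L$, and $\bar B\rho=o_{\mathbb P}(1)$ when $d<L$. Also $\|Z\|^2\le|Q^\circ|+O_{\mathbb P}(d)$, so $\|Z\|\le|Q^\circ|+O_{\mathbb P}(\sqrt d)$. Combining (C.3) with Lemma A.2, we obtain
$$|\widehat Q(q)-Q^\circ|\le e_n(\sqrt d+|Q^\circ|)\quad\text{on }\mathcal E,\qquad e_n=o_{\mathbb P}(1).\tag{C.4}$$

Under $H_0$, we have $Z=U\epsilon$, so $\mathbb P(\mathcal E)\to1$ by Lemma A.3. Moreover $Q^\circ=\epsilon^\top A\epsilon=O_{\mathbb P}(\omega)$. Hence $\widehat Q(q)=\epsilon^\top A\epsilon+o_{\mathbb P}(\omega)$. By Lemma B.1, every limit point of the rejection probability lies in $[\alpha',\alpha'']$. Let $\alpha'\uparrow\alpha$ and $\alpha''\downarrow\alpha$. ∎

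### C.4 Proof of Theorem 4.2

By Proposition 3.1, (4.3) and Assumption 2.2,
$$\bar B^2\min(1,L/d)s_0^2L\lesssim n\min(r,L)s_0^2L/k+s_0^2L^2=o(n).$$
So (4.1) holds. From here on, we use (4.3) only through (4.1) and $s_0^2=o(k)$.

On the cone in the RE condition, $\|v\|_1\le4\sqrt{s_0}\|v\|$. Since $\mu\sqrt{s_0}\to0$, (3.1) implies the RE condition. Theorem 4.1 and (C.4) therefore apply.

We next show that
$$\|\widehat\pi-B^\top\delta\|_\infty\le\tau/4\quad\text{w.p.a.1}.\tag{C.5}$$
This is trivial if $\bar B=0$. Otherwise, apply Theorem 3.1 to the one-row matrix $B_j^\top R/\bar B$. It gives $\|{\bf X}^\top u_j-\sqrt nR^\top B_j\|_\infty\le\mu\sqrt n\bar B$. Now
$$\widehat\pi_j-B_j^\top\delta=u_j^\top\epsilon-({\bf X}^\top u_j-\sqrt nR^\top B_j)^\top h.$$
The second term is $O_{\mathbb P}(\bar B\sqrt L\,s_0/\sqrt k)=o_{\mathbb P}(\tau)$, uniformly in $j$.

For the first term, Chebyshev's inequality gives $\|\epsilon\|^2\le2\sqrt{\overline c}\,n$ w.p.a.1. Lemma A.1 then yields $\max_j|u_j^\top\epsilon|\le4\kappa\overline c^{1/4}\bar B\sqrt L$ w.p.a.1. This is at most $\tau/8$ when $C_1$ is large, which proves (C.5).

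*Part (a).* Under $H_0$, (C.5) shows that the second event in (4.2) has vanishing probability. The claim follows from Theorem 4.1.

*Part (c).* Passing to subsequences, we may assume that one of two cases holds for all $n$.

If $\|B^\top\delta\|_\infty>\tau/2$, then (C.5) gives $\varphi=1$ w.p.a.1.

If $\|B^\top\delta\|_\infty\le\tau/2$, then $\mathbb P(\mathcal E)\to1$ by Lemma A.3. The map $t\mapsto t-e_n|t|$ is increasing when $e_n<1$. So, w.p.a.1, (C.4) shows that $Q^\circ>c_{\alpha'}$ implies
$$\widehat Q(q)\ge c_{\alpha'}-e_n(\sqrt d+|c_{\alpha'}|)=c_{\alpha'}-o_{\mathbb P}(\omega).$$
By Lemma B.1, the right side exceeds $\mathcal C_\alpha$ w.p.a.1.

*Part (b).* We have $Q^\circ=\|\delta\|^2+O_{\mathbb P}(\|\delta\|+\sqrt d)$ and $|c_{\alpha'}|\lesssim\sqrt d$. If $\|\delta\|^2/\sqrt d\to\infty$, then $Q^\circ>c_{\alpha'}$ w.p.a.1, and (c) applies. ∎

### C.5 Proof of Theorem 4.3

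It suffices to verify the fixed-design conditions, with common constants, on a set of designs whose probability tends to one. The conditional probabilities then converge uniformly on that set and can be integrated.

*Case (A).* A union bound gives $\xi\le\overline c(2L)^{1/\nu}$ w.p.a.1. Hence $\xi^4=o(n)$ and Assumption 2.2 holds.

For independent rows, we use Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). It states that independent centered variables with $\|W_i\|_{\psi_a}\le1$, $a\le1$, satisfy
$$\mathbb P\Big(\Big|\sum_iW_i\Big|>C_a(\sqrt{nt}+t^{1/a})\Big)\le2e^{-t}.$$
Apply it to a constant multiple of $X_{ij}^4-\mathbb EX_{ij}^4$, with $a=\nu/4$ and $t=L$. A union bound gives $\max_jn^{-1}\sum_iX_{ij}^4\le C$ w.p.a.1. Thus Assumption 1.1 holds.

Fix a unit vector $v$. By (4.4) and Azuma's inequality, with probability at least $1-e^{-c_0^2n/8}$, at least $c_0n/2$ rows satisfy $|\widetilde X_i^\top v|\ge c_0$. In that event $\|{\bf X}v\|_1/n\ge c_0^2/2$.

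Let $k=\lfloor c_0^2n/(32L)\rfloor$. Take a $1/n$-net of the unit sphere on each coordinate set of size $k\wedge p$. The total number of points is at most $(3np)^k\le e^{c_0^2n/16}$, so the bound holds at all of them w.p.a.1. Every $k$-sparse unit vector $v$ has a net point $v'$ with
$$\|{\bf X}(v-v')\|_1/n\lesssim\|v-v'\|_1\le\sqrt k/n\to0.$$
Assumption 1.2 therefore holds with $\kappa_0=4/c_0^2$ and $k\asymp n/L$. Condition (4.3) is then the first rate condition in (A).

*Case (B).* Condition (4.4) holds by the Paley–Zygmund inequality. The argument above, with $\nu=2$, verifies Assumptions 1 and 2 with $k\asymp n/L$. In particular $s_0^2=o(k)$.

By Section C.4, only (4.1) remains to be checked. Since $(d+L)\min(1,L/d)\le2L$, it suffices to show that $\bar B^2\lesssim d+L$ w.p.a.1. Step 2 of the construction preserves this bound, so we need only exhibit a feasible matrix in Step 1 that satisfies it.

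For $r>n$, take the zero matrix. For $r\le n$, put $V_i=R\Sigma^{-1}\widetilde X_i$ and $U^*=(V_1,\dots,V_n)/\sqrt n$. For unit $a\in\mathbb R^r$, we have $\|a^\top V_i\|_{\psi_2}^2\le\overline c/\underline c$. Since $n^{-1}\sum_i\mathbb EV_iX_{ij}=R_j$, the columns of $B^*=U^*{\bf X}-\sqrt nR$ satisfy
$$a^\top B_j^*=n^{-1/2}\sum_i\big(a^\top V_iX_{ij}-\mathbb E\,a^\top V_iX_{ij}\big).$$
The summands are independent, with bounded $\psi_1$ norms, and so are the variables $(a^\top V_i)^2$.

Apply Bernstein's inequality to these two sums and the sub-Gaussian tail bound to each $a^\top V_i$. Take union bounds over $i$, $j$ and a $1/2$-net of at most $5^r$ directions. W.p.a.1,
$$\|U^*\|\lesssim1,\qquad \max_i\|V_i\|^2\lesssim r+\log n,\qquad \max_j\|B^*_j\|\lesssim\sqrt{r+L}+\frac{r+L}{\sqrt n}\lesssim\sqrt{r+L}.$$
So $U^*$ is feasible when $\kappa$ is large, and it has the required bias. ∎

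### C.6 Proof of Corollary 4.1

Here $P$ is the matrix $P_\theta$ of LMTW, and $\|U\|\le1$. Under their assumptions, the following hold:

- $p_n=O_{\mathbb P}(\operatorname{tr}P/n)$, by their Assumption 2.1.
- The RE condition holds w.p.a.1, by their Lemma B.2.
- W.p.a.1, $\theta\gtrsim1$ and $\omega^2\gtrsim\operatorname{tr}P\asymp r$, by their Proposition 4.1, Lemma D.1 and Remark E.3.
- The entries of $\widehat\Theta\widehat\Sigma-I_p$ are uniformly $O_{\mathbb P}(\sqrt{L/n})$, by the proof of their Lemma D.5.

Since $B=\sqrt nM_\theta^{1/2}R(\widehat\Theta\widehat\Sigma-I_p)$, it follows that $\bar B^2=O_{\mathbb P}(mL)$. With $d=r\le m=o(\sqrt n)$, (1.3) gives (4.1) and Assumption 2.2. Their conditions include $L^{4/\nu}=o(n)$, so Assumption 1.1 follows as in Section C.5.

For any $\eta>0$, restrict attention to a set of designs of probability at least $1-\eta$ on which the $O_{\mathbb P}$ bounds hold with fixed constants. The choices of $C_0$ and $C_1$ do not depend on those constants. Apply Theorem 4.1 conditionally, and let $\eta\downarrow0$. ∎

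### C.7 Proof of Proposition 4.1

Take disjoint sets $G$ and $S_0$ of sizes $r$ and $s_0$, with indicator vectors $1_G$ and $1_{S_0}$. Let
$$\Sigma=I_p+n^{-1/2}(1_G1_{S_0}^\top+1_{S_0}1_G^\top),\qquad \beta^0=n^{-1/2}1_{S_0},$$
and test the true hypothesis $\beta^0_G=0$. The errors are independent of ${\bf X}$. We have $\|\Sigma-I_p\|=\sqrt{rs_0/n}\to0$, and $\Sigma^{-1}$ differs from $I_p$ only on the block $G\cup S_0$.

All entries of $\Sigma\beta^0$ and of $\operatorname{off}(\Sigma)$ are at most $n^{-1/2}$ in absolute value. By Bernstein's inequality, w.p.a.1 the entries of ${\bf X}^\top Y/n$ and $\operatorname{off}(\widehat\Sigma)$ are all smaller than the penalties. On that event the main and nodewise LASSO estimates vanish. Thus $\widehat\epsilon=Y$, and $\widehat\Theta$ is diagonal with entries $1/\widehat\Sigma_{jj}$.

Let $P$ be their matrix $P_\theta$ computed with this diagonal $\widehat\Theta$, and let $A=\operatorname{off}(P)$. Both depend only on ${\bf X}_G$. On the same event, their test rejects when
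$$Y^\top AY>z\Big(2\sum_{i,j}A_{ij}^2Y_i^2Y_j^2\Big)^{1/2}.\tag{C.6}$$
Here $z$ is the $(1-\alpha)$-quantile of a variable with mean zero and variance one, so $z\le\alpha^{-1/2}$.

Since $\log n\ll r\ll n$, we have $\|\widehat\Sigma_{GG}-I_r\|=o_{\mathbb P}(1)$ and $\theta=1+o_{\mathbb P}(1)$. Thus $P$ has the same range as ${\bf X}_G$, its nonzero eigenvalues are uniformly $1/2+o_{\mathbb P}(1)$, and $p_n=O_{\mathbb P}(r/n)$.

Given ${\bf X}_G$, the vector $Y$ is $\mathcal N(y,vI_n)$, with $v\le2$ and $y=(s_0/n)\sum_{j\in G}X_j$. Moreover,
$$\|y\|^2=(1+o_{\mathbb P}(1))\,rs_0^2/n,\qquad \|y\|_\infty=o_{\mathbb P}(1).$$
The conditional mean of $Y^\top AY$ is $y^\top Ay=(1/2+o_{\mathbb P}(1))\|y\|^2$. Its conditional variance is $2v^2\|A\|_F^2+4v\|Ay\|^2\lesssim r+\|y\|^2$. The sum on the right of (C.6) has conditional mean $O_{\mathbb P}(r)$, so the right side is at most $O_{\mathbb P}(\sqrt r)$.

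Finally, $a_1+4a_2>2$ means that $rs_0^2/n\gg\sqrt r$. Hence (C.6) holds w.p.a.1. ∎
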